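# The Price of Guidance: Linear with Noise, at Least Quadratic Without

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-free guidance (CFG) with a large weight $w$ forces diffusion samplers to take many steps. Zhang [1] traced this cost to stiffness on a commuting Gaussian model, and gave a repair whose accuracy is uniform in the terminal noise level but not in $w$. We ask how much of the cost every solver must pay on general data. For stochastic CFG the answer is linear in $w$, up to logarithms. An adaptive scheme samples the guided diffusion in dimension $d$ with $\widetilde O\big(d+(1+w)\log(e/\pi)\big)$ denoiser evaluations, where $\pi$ is the class probability. It needs no smoothness or convexity of the data. Conversely, every algorithm needs $\widetilde\Omega(w)$ evaluations, already when $d=O(\log w)$ and $\pi\ge1/5$. Deterministic CFG is strictly more expensive: in the same regime, every algorithm needs $\widetilde\Omega(w^2)$ evaluations to sample the output law of the guided flow. Both lower bounds hold at constant Wasserstein error, for randomized algorithms with exact denoisers.

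## 1 Introduction

CFG [3] replaces the conditional denoiser $D_c$ by $D_w=(1+w)D_c-wD_u$, where $D_u$ is the unconditional denoiser. Zhang [1] showed that on a Gaussian model the DDIM step then needs a number of steps proportional to $w$ to keep its residual stable, and called this the *guidance tax*. Changing one coefficient removes the instability. The accuracy theorem for that repair covers one type of Gaussian coordinate, and its constant grows with $w$. This leaves a basic question: *on general data, how much of the tax can a better solver remove?*

**Two targets.** Guidance can be inserted in the probability-flow ODE, the limit of DDIM, or in the reverse SDE, the limit of DDPM. We call the results the *guided flow* and the *guided diffusion*. Without guidance they have the same marginals, up to initialization error. With guidance they do not [4]. As in [1], we compare a sampler with the exact output law of the dynamics it is meant to simulate.

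**The linear tax is information.** Guidance performs gradient ascent on a classifier. With weight $w$ it can follow a hidden path of nearly $w$ edges on a hypercube. A sampler has to discover that path, whatever its stability properties.

**The flow pays a second factor.** The flow can first contract almost all seeds to a nearly exponentially small cloud, and then let that cloud pass an unstable point. The side it takes is the sign of an integral along its path. Resolving that sign costs nearly $w$ evaluations per edge. Our upper bound shows that the diffusion never pays this second factor.

**Contributions.**

- **Two barriers for all solvers.** The guided diffusion needs $\widetilde\Omega(w)$ evaluations (Theorem 1). The guided flow needs $\widetilde\Omega(w^2)$ (Theorem 2).
- **A matching scheme on general data.** Definition 1 samples the guided diffusion at cost nearly linear in $d$ and $w$, and polylogarithmic in the accuracy (Theorem 3). Its cost can be made independent of the terminal noise level (Corollary 2).
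- **A separation.** The optimal exponent of $w$ is exactly $1$ for the diffusion, and lies in $[2,4]$ for the flow (Corollary 1).

## 2 The guided dynamics and their energy budget

**Notation.** Let $p_c,p_u$ be probability measures on $\mathbb R^d$. Put $g=1+w$ with $w\ge0$, $t=\sigma^2$, and $\Lambda=\log(\sigma_{\max}/\sigma_{\min})$. For $\mu\in\{c,u\}$ let $p_{\mu,t}=p_\mu*\mathcal N(0,t\,\mathrm{Id})$. The denoiser $D_\mu(x,t)=\mathbb E_\mu[Y\mid x]$ is the posterior mean of the clean sample $Y$. Define

$$\ell=\log\frac{p_{c,t}}{p_{u,t}},\qquad f=\log p_{u,t}+g\ell,\qquad \beta=(\nabla\log p_{u,t},\ g\nabla\ell),\qquad V=\tfrac12wg|\nabla\ell|^2 .$$

Then $\nabla f=(D_w-x)/t$, $|\nabla f|^2\le2|\beta|^2$ and $V\le|\beta|^2$. The letters $c,C$ denote positive absolute constants.

**The two dynamics.** Start from a seed with law $\mathcal N(0,\sigma_{\max}^2\mathrm{Id})$ and run in the reverse time $\tau=\sigma_{\max}^2-t$:

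$$dX=\tfrac12\nabla f(X,t)\,d\tau\qquad\text{(guided flow)},\tag{1}$$

$$dX=\nabla f(X,t)\,d\tau+dB_\tau\qquad\text{(guided diffusion)}.\tag{2}$$

Equation (1) is $dX/d\sigma=(X-D_w)/\sigma$, the flow of [1]. We write $X_t$ for the state at noise variance $t$. Scores of Gaussian convolutions are smooth and grow at most linearly, so both equations are well posed and Girsanov's theorem applies. The heat equation gives

$$\partial_\tau f+\tfrac12\Delta f+\tfrac12|\nabla f|^2=V.\tag{3}$$

**The cost model.** One *evaluation* returns $D_c$ and $D_u$ exactly, at any chosen point and noise level. Algorithms may be adaptive and randomized, and other computation is free. Let $d_{\rm BL}$ be the largest difference of expectations over $1$-Lipschitz functions with values in $[0,1]$. It is at most the total variation distance and at most $W_1$.

**Hypothesis 1 (dominated class).** At $t_*=\sigma_{\min}^2/2$ we have $p_{c,t_*}\le e^Ip_{u,t_*}$, for a known $I$. Also $\mathbb E_c|Y|^2\le\sigma_{\max}^2$.

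A class of probability $\pi$ satisfies $\pi p_c\le p_u$, so $I=\log(1/\pi)$ works at every noise level. The Gaussian model of [1], with spectra $a_i\le b_i$, satisfies the domination with $I=\frac12\sum_i\log\frac{b_i+t_*}{a_i+t_*}$.

For $L\ge1$ put $K=d+2L+g(I+2L)$. Call $(x,t)$ *regular* if

$$\mathcal M_\mu(x,t):=\mathbb E_\mu\big[e^{|Y-x|^2/4t}\mid x\big]\le e^K\qquad\text{for }\mu=c,u.$$

A regular point lies within $2\sqrt{Kt}$ of the support of $p_c$.

**Lemma 1 (energy budget).** *Under Hypothesis 1 there is a set of seeds of probability at least $1-5e^{-L}$ with the following properties, where $\mathbb P'$ and $\mathbb E'$ denote restriction to that set.*

*(a) For both dynamics and each $t\in[t_*,\sigma_{\max}^2]$, $\ \mathbb P'\big((X_t,t)\text{ is not regular}\big)\le2e^{-L}$.*

*(b) For the diffusion, $\mathbb E'\int_{t_*}^{\sigma_{\max}^2}|\beta(X_t,t)|^2dt\le CK(1+\Lambda)$.*

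*(c) If $p_c\le e^Ip_u$, the diffusion satisfies $\mathbb E'|X_t-X_{t'}|\le C\sqrt{Kt}$ for all $0<t'<t\le\sigma_{\max}^2$.*

All proofs are in Appendix A.

## 3 The guided barriers and the adaptive operator

We state the barriers first, then the scheme, then its accuracy. In the first two theorems $w$ is sufficiently large, and $\sigma_{\max}\ge w^6$ and $0<\sigma_{\min}\le1/w$ are arbitrary.

**Theorem 1 (linear barrier).** *There is a family of finitely supported pairs with $p_c\le5p_u$, in dimension $O(\log w)$, with the following property. Any algorithm whose expected number of evaluations is at most $w/\log^{30}w$ on every pair has, on some pair, $d_{\rm BL}$ error at least $1/3$ against the guided diffusion.*

**Theorem 2 (quadratic barrier).** *The same statement holds for the guided flow, with $w^2/\log^{50}w$ in place of $w/\log^{30}w$.*

In both families $p_c$ is supported in $[-1,1]^d$, so Hypothesis 1 holds with $I=\log5$. The algorithm only has to match the output law, and need not track any given seed.

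**The adaptive step.** By (3) and Itô's formula, the guided diffusion started at $(x,t)$ and run for time $h$ has density

$$\exp\Big(\int_0^h\nabla f\cdot dB-\tfrac12\int_0^h|\nabla f|^2d\tau\Big)=\exp\Big(F(B_h)-\int_0^hV\,d\tau\Big)\tag{4}$$

relative to Brownian motion. Here $F(v)=f(x+v,t-h)-f(x,t)$, and the integrands are evaluated at $(x+B_\tau,t-\tau)$.

Rejection sampling from (4) is efficient when the step carries little energy $\int|\beta|^2$, and Lemma 1 bounds the total energy. The difficulty is that energy can arrive in short bursts at random times. We show that polylogarithmically many probes certify a step as safe with overwhelming probability.

Fix $\varepsilon\in(0,1/2)$, a large constant $C_0$ and a small constant $c_0$. Set $L=\lceil C_0\log((2+d+w+I+\Lambda)/\varepsilon)\rceil$.

**Definition 1 (energy-adaptive scheme).** Divide $[\sigma_{\min}^2,\sigma_{\max}^2]$ geometrically into $O(KL^9(1+\Lambda))$ cells of relative length at most $c_0/(2KL^9)$. Draw the seed and cross the cells in order of decreasing noise. To cross $[t-h,t]$ from $x$:

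1. *Probe.* Put $H=L^7h$. Draw $L^6$ independent pairs $\tau\sim\mathrm{Unif}[0,H]$, $G\sim\mathcal N(0,\mathrm{Id})$. The probe passes if $H|\beta(x+\sqrt\tau G,t-\tau)|^2\le1$ for all of them.
2. *Split.* If the probe fails and the cell results from fewer than $\lceil2\log_2g\rceil$ halvings, cross its two halves recursively.
3. *Step.* Otherwise, let $\hat F(v)$ be the $L$-point Gauss–Legendre value of $\int_0^1\nabla f(x+\lambda v,t-h)\cdot v\,d\lambda$. Draw $v_0\sim\mathcal N(0,h\,\mathrm{Id})$ and make up to $L$ attempts. Each attempt draws Poisson points $\tau_i$ of rate $1/h$ on $[0,h]$, and a Brownian motion at these times and at $h$. It returns $x+B_h$ with probability
$$\min\{1,e^{\hat F(B_h)-\hat F(v_0)-2}\}\prod_i\big(1-hV(x+B_{\tau_i},t-\tau_i)\big)_+ .$$
If every attempt fails, return $x$.

**Theorem 3 (accuracy on general data).** *Under Hypothesis 1, the output of Definition 1 is within total variation $\varepsilon$ of the guided diffusion at $\sigma_{\min}$. The expected number of evaluations is at most*

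$$C\,\big(d+(1+w)(1+I)\big)\,(1+\Lambda)\,L^{21}.$$

**Proposition 1 (the flow has polynomial cost).** *Under Hypothesis 1, $O(g^2K^2(1+\Lambda)^2)$ evaluations suffice to compute the endpoint of the guided flow within distance $\varepsilon\sigma_{\min}$, for all seeds outside a set of probability $\varepsilon$.*

These four results give the following.

**Corollary 1 (the guidance tax).** *Consider instances satisfying Hypothesis 1 with $d,I,\Lambda\le\log^2w$ and $\sigma_{\min}\le1$, at $d_{\rm BL}$ accuracy $1/4$. The optimal worst-case cost is $w^{1+o(1)}$ for the diffusion. For the flow it lies between $w^{2-o(1)}$ and $w^{4+o(1)}$.*

**Corollary 2 (uniformity in the terminal noise).** *Suppose $p_c\le e^Ip_u$ and $\mathbb E_c|Y|^2\le\sigma_{\max}^2$. For every $\sigma_{\min}>0$, the guided diffusion can be sampled to $d_{\rm BL}$ error $O(\varepsilon)$ with $\widetilde O(d+g(1+I))$ expected evaluations. The hidden factor is polylogarithmic in $d,g,I,\sigma_{\max},1/\varepsilon$ and does not depend on $\sigma_{\min}$.*

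## 4 Related work

The asymptotic-preserving view of samplers and the guidance tax come from [1, 2]. The barrier in [1] concerns one scheme. Cao, Wu and Chandramoorthy [6] prove that guided samplers approach a convex class support on sufficiently fine meshes, which does not control the output law. The works [4, 5] study how the guided law differs from the tilted conditional. We know of no earlier near-linear guarantee in $w$ on general data, and no earlier separation between the costs of (1) and (2).

Without guidance, [7] samples to high accuracy with $\widetilde O(d)$ evaluations. The work [8] reaches $\widetilde O(\sqrt d)$, matching the lower bound of [9] for approximate scores. These analyses use the fact that the sampler's marginals are the noised data laws, which fails under guidance. Randomized probes and dyadic step sizes already appear in [8], where they estimate a posterior covariance.

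Several ingredients are borrowed. The potential $V$ is the Feynman–Kac weight of [10]. The Itô identity for $\ell$ is in [11], and a density formula for the guided flow is in [12]. Poisson rejection on path space goes back to [13]. Hidden paths on the hypercube come from lower bounds for local search [14, 15]. Our way of masking them from exact queries uses the information bound of adaptive sensing [16]. The last step of Theorem 2 adapts the classical cubature argument that squares a polynomial vanishing at the nodes [17].

## 5 Discussion and limitations

**What is proved.** With exact denoisers, a linear tax is necessary and sufficient for stochastic CFG, up to logarithms. No fitted coefficient, implicit method or high-order solver can make deterministic CFG uniformly accurate in $w$, or even bring its worst-case cost down to linear.

**What is not claimed.** The logarithmic factors are large, so the theorems predict no step counts at practical values of $w$. The instances of Theorem 2 are finely tuned, and use very light atoms and a marginal of radius polynomial in $w$. Proposition 1 uses unlimited numerical precision. The separation compares the costs of two different laws and says nothing about their sample quality.

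**Scope and outlook.** The exact exponent for the flow remains open. So do the optimal joint dependence on $d$, $w$ and $I$, and the effect of learned denoisers on Definition 1.

## Appendix A: Deferred proofs

### A.1 Proof of Lemma 1

Let $\nu$ be the seed density. At $t=\sigma_{\max}^2$, Jensen's inequality gives $p_{c,t}(x)/\nu(x)\ge\exp(x\cdot\mathbb E_cY/t-1/2)$, so $\mathbb E_\nu[\nu/p_{c,t}]\le e$. Keep the seeds with $\nu/p_{c,t}\le e^L$ and $\ell\ge-2L$. Since $p_{c,t}(\ell<-2L)\le e^{-2L}$, the Markov and Cauchy–Schwarz inequalities bound the discarded mass by $5e^{-L}$.

Domination survives convolution, so $\ell\le I$ for $t\ge t_*$. Along (2), Itô's formula gives

$$d\ell=\nabla\ell\cdot dB+(w+\tfrac12)|\nabla\ell|^2d\tau.\tag{5}$$

Use (5) with $w=0$ in Girsanov's formula. Given the seed, the guided diffusion then has density $\exp\big(w(\ell_{\rm end}-\ell_{\rm start})-\int V\big)$ relative to the unguided conditional one. Along (1), if $q_t$ is the density of $X_t$, then $\log q_t-f$ has $\tau$-derivative $-V$ by (3). In both cases the restricted law of $X_t$ has density at most

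$$e^{L+w(I+2L)}p_{c,t}\le e^{K-d-L}p_{\mu,t},\qquad\mu=c,u.$$

Since $\int\mathcal M_\mu\,p_{\mu,t}=2^{d/2}$, we get $\mathbb E'\mathcal M_\mu\le e^{K-L}$. This proves (a).

Jensen's inequality gives $t|\nabla\log p_{u,t}|^2\le4\log\mathcal M_u$, so $\mathbb E'|\nabla\log p_{u,t}|^2\le8K/t$. Localizing (5) and using $\ell\le I$ gives

$$\mathbb E'\int g^2|\nabla\ell|^2\le2g(I+2L)\le2K.$$

These two bounds prove (b). Under the assumption of (c) they hold down to $t=0$. By Cauchy–Schwarz, each of the two drift terms and the Brownian term then contributes at most $C\sqrt{Kt}$ to the displacement. ∎

### A.2 A path that guidance must follow

In A.2–A.4, $o(1)$ refers to $w\to\infty$. Put

$$n=2\lceil50\log_2w\rceil,\qquad T=\lfloor w/n^{24}\rfloor,\qquad\gamma=n^{10}/w,\qquad\delta=10n/w.$$

Stopping an algorithm at $n$ times its expected budget changes its output with probability at most $1/n$. It therefore suffices to treat fixed budgets.

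**The path.** Split the $n$ coordinates into $n/2$ pairs and let $v_0=(1,\dots,1)$. For $1\le j\le T$, obtain $v_j$ from $v_{j-1}$ by flipping a coordinate $i_j$, chosen uniformly from pair $j\bmod n/2$. The Hamming distance between $v_j$ and $v_k$ equals $|j-k|$ when $|j-k|\le n/2$.

Call the path *good* if this distance exceeds $n/50$ whenever $|j-k|\ge n/2$. For such $j,k$, the pairs differ independently, each with probability at least $1/2$. By Hoeffding's inequality the path is good with probability at least $1-T^2e^{-n/5}=1-o(1)$.

Define labels $\alpha$ on $\{\pm1\}^n$ as follows.

- A path vertex gets the index of its first visit.
- Any other vertex within distance $n/100$ of the path gets $j-n$, where $j$ is the least index of a path vertex within that distance.
- All remaining vertices get $0$.

Extend $\alpha$ multilinearly to $[-1,1]^n$. For $\theta\in\mathbb R^n$, the *depth* of coordinate $i$ relative to a vertex $v$ is $v_i\theta_i$. The coordinate is *settled* if its depth is at least $2\log n-1$.

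**Lemma 2 (forces).** *Let the path be good, and let all coordinates except $i_j$ be settled relative to $v_j$. Then the first and second partial derivatives of $\alpha$ at $\tanh\theta$ are $O(n)$. The forces $F_i=v_{j,i}\,\partial_i\alpha(\tanh\theta)$ satisfy:*

*(a) $\frac14\le F_{i_j}\le1$.*

*(b) $F_i\ge\frac14$ for $i\notin\{i_j,i_{j+1}\}$.*

*(c) $F_{i_{j+1}}\ge-1$, and $F_{i_{j+1}}\ge\frac14$ if $i_j$ is settled relative to $v_{j-1}$.*

*For $j=T$ there is no coordinate $i_{j+1}$.*

*Proof.* The derivatives are expected finite differences of $\alpha$ under the product measure with means $\tanh\theta$. A settled coordinate takes the wrong sign with probability at most $e^2n^{-4}$. So some settled coordinate is wrong with probability $O(n^{-3})$. More than $n/100-3$ are wrong with probability at most $(Cn^{-3})^{n/100-3}\le w^{-2}$.

By goodness, all labels within distance $n/100$ of $v_j$ are $j+O(n)$. All labels are at most $T$ in size. This gives the $O(n)$ bounds. It also shows that $F_i$ equals, up to $O(n^{-2})$, a convex combination of its values at $v_{j-1}$ and $v_j$, weighted by the law of coordinate $i_j$.

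The only path neighbours of $v_k$ are $v_{k\pm1}$, with labels $k\pm1$. Every other neighbour has label at most $k-n$. Claims (a)–(c) follow. ∎

**Lemma 3 (path following).** *Let the path be good. Let $\theta(s)$ be continuous on an interval and start with all depths at least $4\log n$ relative to $v_0$. Suppose that, for some $a(s)\in[n^{10}/5,n^{10}]$, all $i$ and all $s<s'$,*

$$\Big|\theta_i(s')-\theta_i(s)-\int_s^{s'}a\,\operatorname{sech}^2\theta_i\ \partial_i\alpha(\tanh\theta)\Big|\le1+n^{3/2}(s'-s).$$

*Let stage $j$ run from the end of stage $j-1$ until $i_j$ first has depth $2\log n$ relative to $v_j$. Then all coordinates except $i_j$ are settled throughout stage $j$. After stage $T$, all coordinates are settled relative to $v_T$.*

*Proof.* We argue up to the first failure of the claim, so Lemma 2 applies. Call a settled coordinate *held* if its force is at least $1/4$. Its drift is then at least $n^2/20$ at depths up to $4\log n$. By considering its last visit to that depth, we get

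$$\mathrm{depth}(s')\ge\min\{4\log n,\ \mathrm{depth}(s)+cn^2(s'-s)\}-1\tag{6}$$

for as long as it is held.

Assume inductively that $i_j$ begins stage $j$ at depth at least $4\log n-3$ relative to $v_{j-1}$. Split the stage at the first time this depth equals $2\log n$.

The first part lasts at least $cn^{-2}$, because $i_j$ must descend from depth $4\log n-3$ to $4\log n-5$ with drift $O(n^2)$. The second part lasts at most $Cn^{-6}\log n$, because the drift is at least $cn^6$ while $|\theta_{i_j}|\le2\log n+2$.

By Lemma 2, every other coordinate is held throughout the stage, except for $i_{j+1}$ in the second part. When that part begins, $i_{j+1}$ has been held either from the start or for at least $n/2-2$ full stages, which take time at least $c/n$. By (6) its depth is at least $4\log n-1$. At depths above $4\log n-3$ its inward drift is $O(n^2)$, so it loses at most $1+o(1)$ in the second part. This closes the induction.

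Every held period begins at depth at least $2\log n$. By (6), a held coordinate stays strictly above the settled threshold, so no first failure occurs. ∎

**The data.** Put $s=1/t$. For a measure $\mu$ write $Z_\mu(\theta,s)=\int e^{\theta\cdot y-s|y|^2/2}\mu(dy)$. Let $\mu_c$ give mass $2^{-n}W(y)$ to $y\in\{\pm1\}^n$, where

$$W(y)=1+\gamma\alpha(y)+w^{-2}G_y,\qquad|G_y|\le n.$$

Thus $W=1+o(1)$. Let $\mu_o$ be the uniform probability on $\{\pm(1+\delta)\}^n$. Let $p_c$ and $p_u$ be the normalizations of $e^{2nv_0\cdot y}\mu_c$ and $e^{2nv_0\cdot y}(\mu_c+\mu_o)$.

In the variable $\theta=2nv_0+sx$, each denoiser is the corresponding $\nabla_\theta\log Z$. With $W$ extended multilinearly,

$$Z_c=e^{-sn/2}\,W(\tanh\theta)\prod_i\cosh\theta_i,\qquad Z_o=e^{-sn(1+\delta)^2/2}\prod_i\cosh((1+\delta)\theta_i).$$

Put $\pi_o=Z_o/(Z_c+Z_o)$. Then $D_w=D_c+w\pi_o(D_c-D_o)$, that is,

$$D_{w,i}=\tanh\theta_i+(1+w\pi_o)\operatorname{sech}^2\theta_i\,\frac{\partial_iW}{W}-w\pi_o\,b(\theta_i).\tag{7}$$

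Here $b(y)=(1+\delta)\tanh((1+\delta)y)-\tanh y$ is odd, and $\delta\tanh y\le b(y)\le2\delta$ for $y\ge0$.

Suppose $|\theta|_\infty\le n^{3/2}$ and $s\le w/n^3$. Then $\log(Z_o/Z_c)=o(1)$, so $\pi_o=\frac12+o(1)$. In particular, the class probability is $\frac12+o(1)$. In this range (7) becomes

$$\begin{gathered}D_{w,i}=a\operatorname{sech}^2\theta_i\ \partial_i\alpha+e_i,\qquad a=(\tfrac12+o(1))n^{10},\\ |e_i|\le11n,\qquad e_i\operatorname{sign}\theta_i\le-3n\ \text{ if }|\theta_i|\ge1.\end{gathered}\tag{8}$$

We use two consequences.

- **(I)** If $|\theta_i|\ge n$, the first term of (8) is $o(1)$. So $D_{w,i}$ points inward, with size between $2n$ and $12n$.
- **(II)** During stage $j$, $D_{w,i_j}$ points toward $v_j$ with size at least $2n$. By Lemma 2(a), the first term dominates when $|\theta_{i_j}|\le2\log n$. Farther out on the old side, both terms point toward $v_j$.

### A.3 Proof of Theorem 1

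**The diffusion reaches $v_T$.** Fix a good path. In the new variables, (2) reads $d\theta=D_w\,ds+d\tilde B_s$ for a standard Brownian motion $\tilde B$. With probability $1-o(1)$, it starts within $1$ of $2nv_0$ and

$$|\tilde B_i(s')-\tilde B_i(s)|\le\min\{1+n(s'-s),\ n+(s'-s)/8\}\tag{9}$$

for all $i$ and all $s<s'\le2w^2$. To see (9), use a grid of spacing $n^{-2}$. The oscillation on a grid interval exceeds $1/2$ with probability at most $Ce^{-cn^2}$. At each grid point apply $\mathbb P(\sup_u(B_u-ku)>y)=e^{-2ky}$, and take a union bound.

On this event, (I) keeps $|\theta|_\infty\le2n+2$ until $s=w/n^3$, and Lemma 3 applies. By (II) each stage lasts at most $3$. Hence, by (6), all depths relative to $v_T$ are at least $4\log n-1$ at $s=w/n^3$.

**It stays there.** Put $\kappa=w\pi_o\delta$. While all coordinates are settled, (7) and Lemma 2 show that the outward drift at depth $y$ is at least

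$$0.9+\kappa\,(cn^9e^{-2y}-2),$$

and that all drifts are $O(n^{11})$. Up to $o(1)$, $\log(Z_o/Z_c)$ is $2\delta$-Lipschitz in each $\theta_i$ and $2n\delta$-Lipschitz in $s$. So $\kappa$ changes by a factor $1+o(1)$ over a window of length $n^2$.

Divide the remaining time into such windows. We claim that at the start of each window all depths are at least $3\log n-1$, and at least $2n$ if $\kappa<1/10$. This holds at the first window, where $\kappa\sim5n$.

- If a window starts with $\kappa\ge1/10$, the drift is at least $cn^3$ at depths below $3\log n$. By (9), depths stay above $3\log n-2$ and end above $3\log n-1$.
- If a window starts with $\kappa\le1/5$, the drift is at least $1/4$. By (9), depths drop by at most $n$ and end above $2n$.

A window that ends with $\kappa<1/10$ is of the second kind. So the claim propagates, and all coordinates remain settled until $s=w^2$.

Now apply Lemma 1 with $L=n$, so that $K=O(wn)$. At $\sigma=1/w$ the state is, with probability $1-o(1)$, within $o(1)$ of a vertex of the cube. By the signs of $\theta$, that vertex is $v_T$. By Lemma 1(c), the same holds at $\sigma_{\min}$.

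**The algorithm does not find $v_T$.** Draw the path at random and take the $G_y$ independent standard Gaussians. With probability $1-o(1)$ the path is good and all $|G_y|\le n$. These outcomes form the family. On other outcomes, let the algorithm continue by any fixed rule.

An evaluation at any point and noise level is determined by $n+1$ linear measurements of the vector $W$, namely $Z_c$ and $\nabla Z_c$. Give the algorithm $Q<T/n$ arbitrary adaptive linear measurements. By Gram–Schmidt we may assume that their vectors $u_1,u_2,\dots$ are orthonormal. Given the path and the past, answer $k$ is then a known constant plus $\gamma\langle u_k,\alpha\rangle$ plus fresh $\mathcal N(0,w^{-4})$ noise.

Consider a second experiment, in which answer $k$ uses the labels $\alpha_k$ of the path truncated at step $kn$. There $u_k$ depends on the path only through its first $(k-1)n$ steps. Given these steps, each $v_j$ with $j>kn$ has point probabilities at most $2^{-n/2}$.

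The difference $\alpha-\alpha_k$ has entries at most $2T$ in size. It is supported in the union of the balls of radius $n/100$ about these $v_j$, and each ball has at most $2^{n/10}$ points. So the union has at most $T2^{n/10}$ points, and contains a fixed vertex with conditional probability at most $T2^{n/10-n/2}$. By Cauchy–Schwarz, in the second experiment,

$$\mathbb E\langle u_k,\alpha-\alpha_k\rangle^2\le4T^42^{-3n/10}.$$

By the chain rule, the relative entropy of the second joint law of path and transcript with respect to the first is at most $2Q\gamma^2w^4T^42^{-3n/10}=o(1)$.

In the second experiment the last choice $i_T$ is independent of the transcript and of the earlier steps. The two candidates for $v_T$ are $2\sqrt2$ apart. By Pinsker's inequality, the true output therefore lies within distance $1$ of $v_T$ with probability at most $\frac12+o(1)$. On some pair in the family, the test function $(1-|x-v_T|)_+$ gives error at least $\frac12-o(1)$.

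This rules out expected budgets up to $cT/n^3$, which exceeds $w/\log^{30}w$. ∎

### A.4 Proof of Theorem 2

Fix one good path, which the algorithm may know, and set all $G_y=0$. Put

$$m=n^4T,\qquad A=n^7T,\qquad S=20A,\qquad\varepsilon_1=e^{-n^{14}A},\qquad R=w^5.$$

Note that $S\le w/n^3$, $\log(1/\varepsilon_1)\le w/n^3$, and $w/n^2\ge n^{15}A$.

**Step 1: test functions.** Let $C_1$ be a large constant. Let $q(u)$ be the probability that a binomial variable with $m$ trials and success probability $\frac12(1+\frac{u}{C_1n})$ exceeds $m/2$. This is a polynomial of degree at most $m$, with values in $[0,1]$ for $|u|\le C_1n$. By Hoeffding's inequality it is within $e^{-cn^2T}$ of $\mathbf 1_{u>0}$ for $1\le|u|\le C_1n$.

Let $P_k$ be the orthonormal Legendre polynomials on $[-1,1]$, and put $u_i=m(e^{\theta_i/m}-1)$. For $j\in\{3,6,\dots\}$ with $j\le T$, and $0\le k<T$, define

$$\psi_{j,k}(\theta)=P_k(u_{i_j})\prod_{i\ne i_j}q(v_{j,i}u_i).$$

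There are $N=T\lfloor T/3\rfloor$ such functions. Index them by $l$ and collect them in a vector $\psi$. Let

$$\mathcal A=\big\{\big(y,\pm\sqrt{n-|y|^2}\big):y\in\{0,\tfrac1m,\dots,1\}^n\big\}\subset\mathbb R^{n+1}.$$

This set lies on a sphere and has at most $e^{n^2}$ points. Each $\psi_l$ is a polynomial of degree at most $m$ in each $e^{\theta_i/m}$. So it is the restriction to $\theta_{n+1}=0$ of $\int e^{\theta\cdot y}\nu_l(dy)$, for a signed measure $\nu_l$ on $\mathcal A$ that is even in the last coordinate. Its total variation is at most $(Cm)^{nm}\le e^{n^6T}$. We also write $\psi_l$ for this extension.

**Step 2: the family.** Work in $\mathbb R^{n+1}\times\mathbb R^{n+1}\times\mathbb R$, so $d=2n+3$. Call the last coordinate $z$. Embed $\mu_c,\mu_o$ in $\mathbb R^n\times\{0\}$, and let $\lambda$ be uniform on $\mathcal A$. Let $\varpi^\pm$ put mass $\frac12$ at $1$ and mass $\pm\frac12$ at $-1$. For $\Gamma\in\mathbb R^{N\times N}$ with $\|\Gamma\|_F\le2N$, set

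$$\mu^\Gamma=\big(\mu_c\otimes\mu_c+\mu_o\otimes\mu_o+e^{-T}\lambda\otimes\lambda\big)\otimes\varpi^++\varepsilon_1\sum_{l,l'}\Gamma_{ll'}\,\nu_l\otimes\nu_{l'}\otimes\varpi^-.$$

The last term has density at most $\varepsilon_1e^{A/2}$ relative to the $\lambda\otimes\lambda$ term, so $\mu^\Gamma$ is positive.

Tilt by $e^{2nv_0\cdot y}$ in both cube blocks, as before. Let $p_c$ be the normalized tilt of $\mu_c\otimes\mu_c\otimes\varpi^+$. Let $p_u$ be the equal mixture of the normalized tilt of $\mu^\Gamma$ and a *wide* component, uniform on $\{\pm R\}^d$. The class probability is $\frac14+o(1)$.

Write $(\theta',\theta'',\theta_z)$ for the tilt vector plus $sx$. The normalization does not depend on $\Gamma$, and up to that constant

$$Z_u^\Gamma=Z_u^0\,(1+\omega),\qquad\omega=\frac{\varepsilon_1e^{-s(2n+1)/2}\,\sinh\theta_z\ \psi(\theta')^\top\Gamma\psi(\theta'')}{Z_u^0}.\tag{10}$$

Hence $D_w^\Gamma=D_w^0-w\nabla\log(1+\omega)$. All atoms have norm polynomial in $w$. So $D_w$ and its first two $\theta$-derivatives are polynomially bounded, and $w\omega$ and its first two derivatives are at most $\varepsilon_1e^A$, everywhere.

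**Step 3: the seeds collapse.** Put $r=\sqrt s=1/\sigma$ and $\xi=x/\sigma$. The flow is

$$d\xi/dr=D_w,\qquad\text{with Jacobian }\ r\,(g\,\mathrm{Cov}_c-w\,\mathrm{Cov}_u),$$

where the covariances are posterior ones. It starts at $r_0\le w^{-6}$ from a standard Gaussian, which has norm at most $n$ with probability $1-o(1)$. We consider only such seeds.

Let $r_*=\sqrt w/R$. Since $\mathrm{Cov}_c\preceq d\,\mathrm{Id}$, distances grow by at most a factor $1+o(1)$ before $r_*$. At $\xi=0$ the wide component has posterior mean zero, so $|D_w|\le Cw\sqrt n$ there. Thus $|\xi|\le2n$ until $r_*$, and $|\xi|=o(1)$ for the seed $0$.

For $r\le1/(nR)$, the wide component has posterior weight at least $1/3$. Its covariance is $R^2\operatorname{diag}(\operatorname{sech}^2(Rr\xi_i))\succeq cR^2\,\mathrm{Id}$. The Jacobian is therefore at most $-cwR^2r\,\mathrm{Id}$ on the ball $|\xi|\le2n$. Integrating shows that, for each $\Gamma$,

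$$\text{any two trajectories are within }e^{-cw/n^2}\text{ of each other at }r_*.\tag{11}$$

For $r\ge r_*$ and $|x|\le R/10$, the wide component has posterior weight at most $e^{-sR^2/4}\le e^{-w/4}$. There $|D_w|\le Cw\sqrt n$. Since $dx/dr=(D_w-x)/r$, this ball is invariant, and it contains the state at $r_*$. From then on, the wide component contributes $o(\varepsilon_1)$ to $D_w$ and its derivative.

**Step 4: the reference trajectory.** Take $\Gamma=0$ and seed $0$. By symmetry $\theta'=\theta''=(\theta,0)$ and $\theta_z=0$. While $|\theta|_\infty\le n^{3/2}$, the $\lambda\otimes\lambda$ term has posterior weight at most $e^{-T/2}$. So (8) holds in each cube block for $r_*^2\le s\le S$.

Recall that $\theta_i=2n+r\xi_i$. By (I), $|\theta_i-2n|\le r+12nr^2$ at first, so $\theta_i\in[n,3n]$ until $s=1/20$. On a later excursion with $|\theta_i|>3n$, begun at $r'$, (I) gives

$$|\theta_i-2n|\le r\big(5n/r'-n(r-r')\big)\le Cn.$$

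Hence $|\theta|_\infty\le Cn$ throughout, and $|x|_\infty\le Cn$ for $s\ge1/20$. We take $C_1$ larger than twice this $C$.

Since $d\theta/ds=(x+D_w)/2$, Lemma 3 applies from $s=1/20$. In stage $j$, (II) moves $\xi_{i_j}$ monotonically at speed at least $2n$ in $r$, while $|\xi_{i_j}|\le Cn/r$. So each stage takes $O(1)$ time in $s$, and all stages end by $s=CT$.

Up to $o(1)$, the $\theta$-derivative of $D_w$ along this trajectory is

$$\mathrm{Cov}_c+w\pi_o\nabla^2\log(Z_c/Z_o)-w\pi_o(1-\pi_o)(D_c-D_o)(D_c-D_o)^\top,$$

where the subscripts now refer to the two product components. By Lemma 2, the entries of $\nabla^2\log(Z_c/Z_o)$ are $O(\gamma n)$. The largest eigenvalue of the displayed matrix is therefore $O(n^{12})$. Together with Step 3, this bounds every forward linearized propagator on $[r_0,\sqrt S]$ by $e^{n^{13}A}$.

Next we show that, for every unit vector $\mathbf c\in\mathbb R^N$,

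$$\int_{1/20}^{CT}(\mathbf c\cdot\psi(\theta(s)))^2\,ds\ge\frac{c}{Tn^{10}}.\tag{12}$$

Choose $j$ with $\sum_k\mathbf c_{j,k}^2\ge1/T$. Any other admissible $v_{j'}$ differs from $v_j$ in at least three coordinates, hence in one outside $\{i_j,i_{j'}\}$. So during stage $j$, every $\psi_{j',k}$ has a factor $q\le e^{-cn^2T}$. The Legendre factors are at most $(Cn)^T$. Therefore, during that stage,

$$\mathbf c\cdot\psi=\sum_k\mathbf c_{j,k}P_k(u_{i_j})+O(e^{-nT}).$$

The variable $u_{i_j}$ crosses $[-1,1]$ at speed $O(n^{10})$, which gives (12).

**Step 5: the output is the sign of an integral.** Linearize in $\varepsilon_1$ about the reference trajectory. By Duhamel's formula, Step 2 and the propagator bound, the trajectory with parameter $\Gamma$ and seed $0$ stays within $w^Ce^{n^{13}A+A}\varepsilon_1$ of the reference until $s=S$. It differs from the linear response by at most $w^Ce^{3n^{13}A+2A}\varepsilon_1^2\le\varepsilon_1$. By (11), changing the seed adds at most $e^{2n^{13}A-cn^{15}A}\le\varepsilon_1$ at $s=S$.

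By reflection symmetry, the $z$ equation decouples in the linearization. Its coefficient is $rJ$, where $J=1-w(R^2-1)\pi_{\rm wide}$ and $\pi_{\rm wide}$ is the posterior weight of the wide component. Thus $J\le1$ always, and $J=1-o(\varepsilon_1)$ after $r_*$. The forcing is $-w\,\partial_{\theta_z}\omega$. Hence

$$\xi_z(\sqrt S)=-(1+o(1))\,\varepsilon_1e^{10A}\langle\Gamma,M\rangle+O(\varepsilon_1),$$

where, with the integrand evaluated on the reference trajectory,

$$M=\int_{r_0}^{\sqrt S}w\exp\Big(-\int_{r_*}^rr'J\,dr'\Big)\,\frac{e^{-s(2n+1)/2}}{Z_u^0}\ \psi\psi^\top\,dr .$$

The scalar weight is positive, and is at least $e^{-CT}$ for $1/20\le s\le CT$. So (12) gives $M\succeq e^{-A}\,\mathrm{Id}$. Domination by the $\lambda\otimes\lambda$ term, as in Step 2, gives $\|M\|_F\le e^A$.

Suppose $|\langle\Gamma,M\rangle|\ge e^{-4A}$, and put $\varsigma=-\operatorname{sign}\langle\Gamma,M\rangle$. Then $\varsigma\xi_z(\sqrt S)\ge\varepsilon_1e^{5A}$. Afterwards, whatever the other coordinates do,

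$$d\xi_z/dr=\tanh(r\xi_z)+O(\varepsilon_1e^A).$$

So $\varsigma\xi_z$ increases at rate at least $\frac12\tanh(r|\xi_z|)$. It reaches $1/r$ by $s=S+6\log(1/\varepsilon_1)\le w$. Within one more unit of $r$, its rate is $1-o(1)$. Thus $\varsigma x_z=\varsigma\xi_z/r=1-o(1)$ at every $\sigma\le1/w$.

**Step 6: the sign is hidden.** By (10), an evaluation at any point and noise level is determined by the two vectors $\Gamma^\top\psi(\theta')$ and $\Gamma\psi(\theta'')$. Reveal both to the algorithm.

After $Q<N/2$ evaluations, some unit vector $\mathbf c$ is orthogonal to all $2Q$ vectors $\psi(\theta')$ and $\psi(\theta'')$. Then $\mathbf c\mathbf c^\top$ is orthogonal to the span $\mathcal V$ of the revealed linear functionals of $\Gamma$. Therefore

$$\operatorname{dist}(M,\mathcal V)\ge\mathbf c^\top M\mathbf c\ge e^{-A}.$$

Let $\Gamma$ have independent standard Gaussian entries, and let the algorithm continue by any fixed rule on invalid answers. Given the transcript, $\langle\Gamma,M\rangle$ is Gaussian, with variance at least $e^{-2A}$ and mean $\langle\mathrm{Proj}_{\mathcal V}\Gamma,M\rangle$. If $\|\Gamma\|_F\le2N$, this mean is at most $2Ne^A$ in size. For every transcript with such a mean, the conditional densities at $y$ and $-y$ have ratio at most $\exp(8Ne^{-A})=1+o(1)$ when $|y|\le2e^{-4A}$.

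Now condition the prior on $e^{-4A}\le|\langle\Gamma,M\rangle|\le2e^{-4A}$. The component of $\Gamma$ orthogonal to $M$ is unaffected, so $\|\Gamma\|_F\le2N$ still holds with probability $1-o(1)$. By the density ratio, the algorithm's output has $\varsigma x_z>0$ with probability at most $\frac12+o(1)$. By Step 5, for some $\Gamma$ in the family the test function $\min\{1,(\varsigma x_z)_+\}$ gives error at least $\frac12-o(1)$.

This rules out expected budgets up to $cN/n$, which exceeds $w^2/\log^{50}w$. ∎

### A.5 Proof of Theorem 3

Call a quantity *negligible* if it is at most $e^{-cL}$ times a fixed polynomial in $K$ and $1+\Lambda$. For $C_0$ large, each such quantity below is less than $\varepsilon$. The number of possible dyadic cells is polynomial in $K$ and $1+\Lambda$. Every cell satisfies $H\le c_0t/(KL^2)$.

For a standard Gaussian vector $G$ and an independent $U$ uniform on $[0,1]$, put

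$$\Phi_G(\rho,u)=\sqrt H\,\beta(x+\rho\sqrt HG,\ t-uH),\qquad\varphi=\mathbb P\big(|\Phi_G(\sqrt U,U)|>1\big).$$

Thus $\varphi$ is the failure probability of one trial of the probe.

**Lemma 4 (analytic rays).** *Let $(x,t)$ be regular. With probability at least $1-e^{-L}$, we have $|G|\le C\sqrt K$ and $\Phi_G$ extends holomorphically to $|\rho|<4$, $|u|<16$, with $|\Phi_G|\le Cg\sqrt{KH/t}\le g$. Moreover, $\mathbb E|\Phi_G(\rho,u)|^4\le Cg^4$ for $\rho,u\in[0,1]$.*

*Proof.* Let $\eta=H/t$, and let $\zeta=(Y-x)/\sqrt t$ under either posterior at $(x,t)$. The posterior at the shifted point is the tilt by $e^\chi$, where

$$\chi=\frac{\rho\sqrt\eta\,G\cdot\zeta-u\eta|\zeta|^2/2}{1-u\eta},\qquad|\chi|\le\bar\chi:=8\sqrt\eta\,|G\cdot\zeta|+16\eta|\zeta|^2.$$

The score there is

$$\frac{\sqrt t\ \mathbb E_\zeta[\zeta e^\chi]/\mathbb E_\zeta[e^\chi]-\rho\sqrt HG}{t(1-u\eta)}.\tag{13}$$

Put $\Xi=\mathbb E_\zeta e^{2\bar\chi}$. For $1\le p\le2L$ and small $c_0$, Jensen's inequality and regularity give

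$$\mathbb E_G\,\Xi^p\le2\,\mathbb E_\zeta e^{160p^2\eta|\zeta|^2}\le2e^{640Kp^2\eta}\le3.$$

So $\Xi\le2$ except with probability $3\cdot4^{-L}$. On that event $|\mathbb E_\zeta e^\chi-1|\le\sqrt2-1$. Also $|\mathbb E_\zeta\zeta e^\chi|\le\sqrt{8K}$, because $\mathbb E|\zeta|^2\le4K$. Together with the Gaussian tail bound for $|G|$, this proves the first claim.

For real parameters $\mathbb E_\zeta e^\chi\ge\Xi^{-1/2}$. So the ratio of expectations in (13) is at most $2\sqrt K\,\Xi$, which gives the moment bound. ∎

The next lemma uses three known facts.

- *Remez's inequality* [18]. If a polynomial of degree $L\ge2$ is bounded by $1$ on $[0,1]$ outside a set of measure $L^{-2}$, then it is bounded by $C$ on $[0,1]$.
- *Markov's polynomial inequality* [18]. In degree $L$, on $[0,1]$, $\|P'\|_\infty\le2L^2\|P\|_\infty$.
- *Dimension-free tails* [19]. If $P$ has degree at most $k$ and $\mathbb P(|P(G)|\le y)\ge2/3$, then $\mathbb P(|P(G)|>(C\lambda)^ky)\le e^{-\lambda}$ for $\lambda\ge1$.

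**Lemma 5 (the probe certifies the step).** *Let $(x,t)$ be regular and $\varphi\le L^{-5}$. Then for every $\tau\in[0,h]$,*

$$\mathbb P\big(h|\beta(x+B_\tau,t-\tau)|^2>L^{-6}\big)\le(L+2)e^{-L}.$$

*Proof.* Let $P_G(\rho)=\sum_{j\le L}a_j(G)\rho^j$ be the Taylor polynomial of $\Phi_G(\rho,\rho^2)$. By (13), $a_j$ is a vector polynomial in $G$ of degree at most $j$. On the event of Lemma 4, the Taylor remainder on $[0,1]$ is at most $g4^{-L}\le1$.

With probability at least $1-1/L$, the set of $u$ with $|\Phi_G(\sqrt u,u)|>1$ has measure at most $L^{-4}$. The corresponding set of $\rho=\sqrt u$ then has measure at most $L^{-2}$. Apply the first two facts to each scalar projection of $P_G$. With probability at least $2/3$, this gives $|a_j(G)|\le C(2L^2)^j$ for all $j\le L$.

Now apply the third fact to $|a_j|^2$ with $\lambda=L$. Except with probability $(L+1)e^{-L}$, we get $|a_j(G)|\le C(CL^3)^j$ for all $j\le L$. Intersecting with the event of Lemma 4 gives $|\Phi_G(\rho,\rho^2)|\le C$ for $\rho\le L^{-7/2}$. Finally take $\rho=\sqrt{\tau/H}$ and recall that $h=H/L^7$. ∎

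**Lemma 6 (one step).** *Under the assumptions of Lemma 5, the step has negligible total variation error against the exact transition of (2).*

*Proof.* Work under Wiener measure and put $\mathcal E=\int_0^h|\beta|^2$. By Lemma 5, the moment bound in Lemma 4 and Cauchy–Schwarz,

$$\mathbb E\int_0^h|\beta|^2\,\mathbf 1\{h|\beta|^2>L^{-6}\}\,d\tau$$

is negligible. Hence so are $\mathbb P(\mathcal E\ge2L^{-6})$ and $\mathbb E\int(V-1/h)_+$. By the exponential martingale inequality, the event

$$\mathcal G=\Big\{\mathcal E<2L^{-6},\ \Big|\int\nabla f\cdot dB\Big|\le\tfrac14\Big\}$$

has negligible complement. On $\mathcal G$, (4) gives $|F(B_h)|\le1/2$.

Stop the density (4) when the energy reaches $2L^{-6}$. The stopped density has mean $1$ and second moment at most $2$, and it equals (4) on $\mathcal G$. By Cauchy–Schwarz, $\mathcal G^c$ is also negligible under the guided law.

On the event of Lemma 4, with $B_h=\sqrt hG$, the integrand defining $\hat F(B_h)$ is holomorphic for $|\lambda|<4$ and bounded by $Cg\sqrt K$. Gauss–Legendre quadrature has positive weights and is exact below degree $2L$. So $\hat F(B_h)=F(B_h)-F(0)$ up to a negligible error. Outside a negligible event the same holds for $v_0$, and $|F(v_0)|\le1/2$.

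Fix such a $v_0$. Given the path, the Poisson product has mean $\exp(-\int\min\{V,1/h\})$. So the acceptance probability, as a function of the path, is negligibly close in $L^1$ to $e^{-F(v_0)-2}\,\mathbf 1_{\mathcal G}$ times the density (4). An accepted proposal therefore has the correct law up to negligible error. Each attempt succeeds with probability at least $e^{-3}$, so the probability that all $L$ fail is negligible. ∎

**Accuracy.** Consider the ideal scheme that uses the exact transition in every step. It can be realized by reading one path of (2) at the chosen times, with independent randomness for the probes. Its output is exact.

By Lemma 1(a), outside a negligible event that path is regular at every dyadic time. A probe with $\varphi>L^{-5}$ passes with probability at most $e^{-L}$. At the maximal depth, $Cg\sqrt{KH/t}\le1$, so Lemma 4 gives $\varphi\le e^{-L}$ at regular points.

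Hence, outside a negligible event, Lemma 6 applies at every step of the ideal scheme. Coupling the two schemes step by step makes them agree except with negligible probability.

**Cost.** Let $\mathbb W$ and $\mathbb Q$ be the Brownian and guided laws over time $H$ from any $(x,t)$. Put $\mathcal Y=\min\{1,\int_0^H|\beta|^2\}$, so that $\varphi\le\mathbb E_{\mathbb W}\mathcal Y$. The triangle inequality in $L^2$ and the bound $\int(\sqrt{d\mathbb W}-\sqrt{d\mathbb Q})^2\le\mathrm{KL}(\mathbb Q\|\mathbb W)$ give

$$\varphi\le2\,\mathbb E_{\mathbb Q}\mathcal Y+2\,\mathrm{KL}(\mathbb Q\|\mathbb W)\le4\,\mathbb E_{\mathbb Q}\int_0^H|\beta|^2.$$

So, in the ideal scheme, a cell is split with probability at most $4L^6$ times the expected energy in its window $[t-H,t]$. All windows lie above $t_*$. At each depth they overlap at most $CL^7$ times, and there are $O(L)$ depths. By Lemma 1(b), the expected number of splits is $O(K(1+\Lambda)L^{14})$.

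The discarded seeds and the failure of the coupling add a negligible amount, since the number of cells is always polynomial. Each visited cell costs $O(L^6)$ expected evaluations. Since $K\le CL(d+g(1+I))$, the theorem follows. ∎

### A.6 Proofs of Proposition 1 and Corollary 2

*Proof of Proposition 1.* Use a geometric mesh with steps $h\le c't/(gK)$, for a small constant $c'$. It has $N=O(gK(1+\Lambda))$ cells. By Lemma 1(a), the exact trajectory is regular at all mesh times with probability at least $1-\varepsilon$.

At a regular $(x,t)$, consider complex shifts of $x$ of size at most $\varrho=c\sqrt{t/K}$, and of $t$ of size at most $ct/K$. The tilt in Lemma 4 then obeys $|\chi|\le c+2c|\zeta|^2/K$, so $\mathbb E_\zeta e^{2|\chi|}\le2$. Thus $\nabla f$ is holomorphic on this region and bounded by $Cg\sqrt{K/t}$.

By Cauchy's estimate and Picard's theorem, solutions starting within $\varrho/4$ of $x$ are holomorphic for complex times $|\tau|\le2h$. They stay within $\varrho/2$ of $x$ and are $2$-Lipschitz in the starting point. It suffices to make each local error at most $c2^{-N}\varepsilon\sigma_{\min}/\sqrt K$. Taylor polynomials of degree $O(gK(1+\Lambda))$ achieve this.

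Each Taylor coefficient costs one evaluation. Indeed, if $P_k$ is the Taylor polynomial of degree $k$ of the local solution and $a_{k+1}$ is its next coefficient, then

$$\tfrac12\nabla f(P_k(\tau),t-\tau)-P_k'(\tau)=(k+1)a_{k+1}\tau^k+O(\tau^{k+1}),$$

with a constant determined by the bounds above. One evaluation at a small enough $\tau$ gives $a_{k+1}$ to any prescribed accuracy, provided the earlier coefficients are known accurately enough. Fix these accuracies in advance, working backward from the top degree. The total is $O(g^2K^2(1+\Lambda)^2)$ evaluations. ∎

*Proof of Corollary 2.* Let $K'$ be the value of $K$ for $L=\log(5/\varepsilon)$. Run Definition 1 down to $\sigma=\max\{\sigma_{\min},\varepsilon/\sqrt{K'}\}$, or return the seed if this is at least $\sigma_{\max}$. By Lemma 1(c), the remaining motion changes the law by $O(\varepsilon)$ in $d_{\rm BL}$. Theorem 3 gives the cost. ∎
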